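# The Price of Unobserved Budget Exhaustion in Online Joint Bid/Daily Budget Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factorized advertising model of Nuara, Trovò, Gatti, and Restelli, a campaign receives the smaller of two amounts of clicks: those available at its bid, and those its daily budget can pay for. Their regret bound depends on the sum of the information gains of these two curves. It requires observing both, through the time at which the budget runs out. We study how much of this bound survives when the curves are seen only through noisy click counts.

We consider $N$ campaigns, $T$ days, a constant total budget, a budget grid of step $1/H$, and worst-case bounded curves with bounded kernel norm and bounded cost per click. We give an algorithm for arbitrary kernels. For bounded kernels of rank $O(d)$, its expected regret is
$$\tilde O\big(N\sqrt{dT}+N(dT^2/H)^{1/3}\big).$$
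We construct kernels for which this is optimal, up to logarithms, whenever $d\le T\le d^4H^2$. For longer horizons they force regret $\Omega(Nd\sqrt T)$, so the sum of the information gains becomes their product. Thus, refining the budget grid can make learning polynomially easier. For one campaign with monotone curves and no kernel assumption, we determine the optimal regret up to logarithms at every horizon.

## 1. Introduction

An advertiser who pays per click controls each campaign through a bid and a daily budget. A campaign can perform poorly for two different reasons: the bid may win too few auctions, or the clicks may be so expensive that the budget runs out. The first calls for a higher bid and the second for a lower one, yet the daily click count can be the same.

This paper quantifies the cost of that ambiguity. The advertiser can resolve it by changing the budget slightly and checking whether the clicks respond. Such a test loses revenue in proportion to the size of the change, so the resolution of the budget grid becomes a statistical resource.

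### 1.1 Previous Results on Bid and Daily Budget Optimization

Nuara et al. [1] model the expected clicks of campaign $j$ at bid $x$ and budget $y$ as $\min\{n_j(x),\,y\,e_j(x)\}$. Under Gaussian Process (GP) priors, their Theorem 3 states the regret bound
$$\tilde O\Big(\sqrt{TN\textstyle\sum_j[\gamma_T(n_j)+\gamma_T(e_j)]}\Big),\tag{1}$$
where $\gamma_T$ is the maximum information gain. Their algorithm extrapolates $n_j(x)$ from the exhaustion time, which requires knowing how traffic is spread over the day. Without that knowledge, they abandon the factorization and fit a two-dimensional GP to the click counts. Their bounds grow with the size of the budget grid, and they give no lower bound.

Censored observations in budget optimization are also studied in [2, 3, 4]. In particular, Montanari et al. [4] deliberately change an allocation to obtain a less censored sample. In those models the learner sees whether a censoring event occurred. Here that event is hidden.

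### 1.2 Original Contributions

We show that a bound of the form (1) is attainable from click counts, with one additional term that vanishes as the budget grid is refined (Theorem 2). We then show that this term cannot be removed in general (Theorem 1).

The table gives the worst-case regret in the setting of Section 2, with $\kappa=1/2$ and $K$ bids. The first two rows take the worst case over kernels bounded by one.

| Curves | Both curves observed | Clicks only |
|---|---|---|
| Rank at most $d+1$, $\ d\le T\le d^4H^2$ | $\tilde O(N\sqrt{dT})$ | $\tilde\Theta\big(N\sqrt{dT}+N(dT^2/H)^{1/3}\big)$ |
| Rank at most $d+1$, $\ T\ge d^4H^2$ | $\tilde O(N\sqrt{dT})$ | $\Omega(Nd\sqrt T)$ |
| Monotone, $N=1$, $K\ge4$ | $\tilde O(\sqrt T)$ | $\tilde\Theta\big(\min\{\sqrt{KT},\ \sqrt T+(T^2/H)^{1/3}\}\big)$ |

These results concern fixed unknown curves. We do not claim the lower bounds on average over a GP prior.

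### 1.3 Structure of the Paper

Section 2 defines the problem and Section 3 presents the algorithm. Section 4 states the bounds, and Section 5 lists open questions. All proofs are in Appendix A.

## 2. Problem Formulation

### 2.1 Optimization Problem Formulation

Let $X$ be an ordered set of $K$ bids. The budget grid is $Y=\{0,\rho,2\rho,\dots,1\}$, where $\rho=1/H$ and $H\ge2$. An *arm* is a pair $a=(x,y)\in X\times Y$. Its expected number of clicks in campaign $j$ is
$$f_j(x,y)=\min\{n_j(x),\ y\,e_j(x)\}.$$
Here $n_j$ is the number of available clicks and $e_j$ is the number of clicks per unit of budget. They are written $n_j^{\mathsf{sat}}$ and $e_j^{\mathsf{sat}}$ in [1].

A *superarm* $S=(a_1,\dots,a_N)$ is feasible if $\sum_jy_j\le\bar y$. The total budget $\bar y\ge2\rho$ is the same every day, and there are no further constraints. The revenue is $r(S)=\sum_jv_jf_j(a_j)$, with values per click $v_j\in[0,1]$. Its feasible maximum is $r^*$.

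### 2.2 Learning Problem Formulation

The curves and values are unknown. On day $t$ the learner plays a feasible superarm $S_t$, and its regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(r^*-r(S_t)\big).$$
All observations carry independent standard Gaussian noise.

- Under **click feedback**, the learner observes $f_j(a_j)$ and $v_j$ for each campaign. This is the information used by the unfactorized algorithms of [1]. It includes neither the exhaustion time nor the amount spent.
- Under **full feedback**, it also observes $n_j(x_j)$ and $e_j(x_j)$, as in the analysis behind (1).

**Assumption 1.** For a known $\kappa>0$, all curves satisfy $0\le n_j\le1$ and $\kappa\le e_j\le1$.

The lower bound on $e_j$ says that the cost per click is bounded, as it is whenever a click costs at most the bid.

**Assumption 2.** For known feature maps $\psi_j^{\mathrm n},\psi_j^{\mathrm e}$ and unknown vectors $\theta_j^{\mathrm n},\theta_j^{\mathrm e}$ of norm at most one,
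$$n_j(x)=\langle\theta_j^{\mathrm n},\psi_j^{\mathrm n}(x)\rangle,\qquad e_j(x)=\langle\theta_j^{\mathrm e},\psi_j^{\mathrm e}(x)\rangle.$$

Equivalently, each curve lies in the unit ball of the Hilbert space of a known kernel $\langle\psi(x),\psi(x')\rangle$. The kernel may have any scale. The maximum information gain of a curve with feature map $\psi$ is
$$\gamma_T=\max_{x_1,\dots,x_T\in X}\tfrac12\log\det\Big(I+\sum_t\psi(x_t)\psi(x_t)^\top\Big).$$
A kernel of rank $d$ bounded by one has $\gamma_T\le\frac d2\log(1+T)$. We write
$$\Gamma_j=1+\gamma_T(n_j)+\gamma_T(e_j),\qquad\Gamma=\sum_j\Gamma_j.$$
Curves are *monotone* if $n_j$ is nondecreasing and $e_j$ is nonincreasing in the bid. Tildes hide logarithms of $N,K,H,T$.

### 2.3 Previous Results on Related Learning Problems

The information-gain analysis originates with Srinivas et al. [5]. Sandberg et al. [6] give Bayesian bounds for combinatorial GP bandits in which the modeled function is observed directly.

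For fixed unknown functions, Auer [7] and Valko et al. [8] obtain square-root dependence on the dimension by separating data into accuracy scales. We borrow that idea. Their elimination procedure can measure any uncertain value, whereas here one curve may hide the other. We replace elimination with temporary penalties.

Row-and-column instances are familiar from rank-one and factored bandits [9, 10]. The guarantees there need each factor to have a visible effect on the reward, which can fail for a minimum. The exponent $2/3$ is typical of problems in which informative actions are costly [11]. Our lower bounds use the standard change-of-measure method [12, Chapter 15]. Our algorithm for monotone curves is a form of noisy binary search [13].

## 3. Proposed Method

### 3.1 The Main Algorithm

The algorithm, called AdProbe, uses the parameters
$$\varepsilon=\max\Big\{\Big(\frac{\Gamma}{NT}\Big)^{1/2},\Big(\frac{\rho\Gamma}{NT}\Big)^{1/3}\Big\},\qquad\Lambda=\log(8NKHT^3),\qquad\beta=1+\sqrt{2\Lambda}.$$
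We assume $\varepsilon\le1$, since otherwise our upper bound is trivial. The set of *scales* is $\mathcal G=\{1,\frac12,\frac14,\dots\}\cap[\varepsilon,1]$. For $g\in\mathcal G$, put
$$\alpha_g=\frac{\kappa g}{32},\quad m_g=\Big\lceil\frac{2\Lambda}{\alpha_g^2}\Big\rceil,\quad D_g=\Big\lceil\frac{\varepsilon T}{g}\Big\rceil,\quad s_g=\rho\max\Big\{1,\Big\lfloor\frac g{2\rho}\Big\rfloor\Big\}.$$
Note that $g/4\le s_g\le\max\{\rho,g/2\}$.

Time is divided into episodes. Episode $k=1,2,\dots$ has four steps.

1. Choose a feasible superarm $S^{(k)}$ maximizing $\sum_j\hat v_jV_j(a_j)$. The index $V_j$ is defined in Section 3.3. The estimate $\hat v_j$ is the average of past observations of $v_j$, clipped to $[0,1]$, and initially equals one.
2. Independently draw a scale $g$ with probability $p_g=g^2/\sum_{g'\in\mathcal G}g'^2$.
3. Run Probe$(S^{(k)},g)$, which takes $10m_g$ days.
4. Run Update$(g')$ for every scale $g'$ such that $D_{g'}$ divides $k$.

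Step 1 is solved by the dynamic program of [1]. A *$g$-period* consists of the $D_g$ episodes leading up to a call of Update$(g)$.

### 3.2 Model and Update Subroutine

We describe one campaign and omit its index. An arm $a=(x,y)$ has two *branches*, $b^{\mathrm n}(a)=n(x)$ and $b^{\mathrm e}(a)=y\,e(x)$. Their features are $\phi^{\mathrm n}(a)=\psi^{\mathrm n}(x)$ and $\phi^{\mathrm e}(a)=y\,\psi^{\mathrm e}(x)$. The algorithm keeps upper bounds on them, initially $U^{\mathrm n}(a)=1$ and $U^{\mathrm e}(a)=y$.

For each branch $h$ and scale $g$, it also keeps a *batch* of samples $(a_i,z_i)$, initially empty. The batch defines
$$A=I+m_g\sum_i\phi^h(a_i)\phi^h(a_i)^\top,\qquad\sigma(a)^2=\phi^h(a)^\top A^{-1}\phi^h(a).$$
At scale $g$, a pair $(h,a)$ is:

- **covered** if $\beta\sigma(a)\le g/8$ for the current batch;
- **settled** if it was covered at some earlier call of Update$(g)$;
- **pending** if it is covered but not settled.

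Update$(g)$ computes $\hat\theta=m_gA^{-1}\sum_iz_i\phi^h(a_i)$ for each batch of scale $g$. For every arm it sets
$$U^h(a)\leftarrow\min\big\{U^h(a),\ \langle\hat\theta,\phi^h(a)\rangle+\beta\sigma(a)\big\},$$
and then it empties the batch. The values $z_i$ are never read before this call.

### 3.3 Index Subroutine

Let $\pi(a)$ be the largest scale at which a branch of $a$ is pending, or zero if there is none. Define
$$U(a)=\min\{U^{\mathrm n}(a),U^{\mathrm e}(a)\},\qquad V(a)=U(a)-4\pi(a).$$
The penalty discourages exploring an arm about which unread data are already informative. It may hurt the optimal arm, but only during one period for each branch and scale.

### 3.4 Probe Subroutine

Probe$(S,g)$ consists of five blocks of $2m_g$ days. Each block plays $S$ with the budget changes described below. The average click count over the first half of a block is its *test average*, written $\hat f$. The average over the second half is its *sealed average*.

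**Block 1** plays $S$ unchanged. A campaign with arm $a=(x,y)$ becomes *active* if $y\ge g$, no branch of $a$ is pending at scale $g$, and $U(a)-\hat f(a)\ge3g/2$. For an active campaign, put
$$(y^-,y^+)=\begin{cases}(y-s_g,\ y)&\text{if }y\ge2\rho,\\(\rho,\ 2\rho)&\text{if }y=\rho.\end{cases}$$
In both cases $y/2\le y^-\le y$ and $y^+-y^-\ge g/4$.

**Block 2** lowers every active campaign with $y\ge2\rho$ to $y^-$.

**Blocks 3–5** raise each of the $P$ active campaigns with $y=\rho$ to $2\rho$ for one block. If $P\ge2$, split them into three groups of size at most $\lfloor P/2\rfloor$. Raise one group at a time and give zero budget to the other two. If $P=1$, take one step $\rho$ from another funded campaign, or from the unused budget if there is none. All these superarms are feasible.

Each active campaign then adds one sealed average to a batch of scale $g$, using the first rule that applies.

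- **(R1)** If $(\mathrm e,a)$ is settled at scale $g$, add the average at $a$ to the batch of branch $\mathrm n$.
- **(R2)** If $\hat f(x,y^+)-\hat f(x,y^-)>2\alpha_g$, add the average at $(x,y^-)$ to the batch of branch $\mathrm e$.
- **(R3)** Otherwise, add the average at $(x,y^+)$ to the batch of branch $\mathrm n$.

## 4. Regret Analysis

Throughout, $c$ and $C$ denote positive universal constants.

### 4.1 Lower Bound

**Theorem 1.** *Let $d,H\ge2$, $N,T\ge1$, and $K=d^2$.*

*(i) There are a total budget and kernels of rank at most $d+1$, with values in $[0,1]$, such that every policy with click feedback has*
$$R_T\ge cN\min\Big\{T,\ \ d\sqrt T,\ \ \sqrt{dT}+\Big(\frac{dT^2}{H}\Big)^{1/3}\Big\}$$
*on some instance satisfying Assumptions 1 and 2 with $\kappa=1/2$.*

*(ii) If $N\ge2$, $H\ge2d^2$, and $T\ge d^6$, statement (i) holds with all curves monotone.*

*(iii) If $e_j\ge\kappa$ is relaxed to $e_j\ge0$, statement (i) holds with the bound $cN\min\{T,d\sqrt T\}$ for every $H$.*

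For $T\ge d^4H^2$, part (i) gives $\tilde\Omega\big(N\sqrt{T\gamma_T(n)\gamma_T(e)}\big)$. No method of fitting click counts, factorized or not, can then recover the sum in (1) on these instances.

### 4.2 Upper Bound

**Theorem 2.** *Under Assumptions 1 and 2 and click feedback, AdProbe satisfies*
$$R_T\le\frac{C\Lambda^3}{\kappa^2}\left(\sqrt{TN\Gamma}+\Big(\frac{\Gamma N^2T^2}{H}\Big)^{1/3}\right).$$
*With full feedback, a variant satisfies the same bound without the second term.*

The first term has the form (1), and it dominates when $H\ge\sqrt{NT/\Gamma}$. For the kernels of Theorem 1 we have $\Gamma=\tilde O(Nd)$, so the two theorems match whenever $d\le T\le d^4H^2$. Theorem 1(iii) shows that the bound on the cost per click cannot be dropped.

Theorem 2 also applies to draws from the priors of [1], provided they lie in the ranges of Assumption 1. A GP with mean $\mu$ and kernel $k$ on $K$ bids equals $\mu+\langle\theta,\psi\rangle$, with $\theta$ standard Gaussian in dimension at most $K$. With probability at least $1-\delta$, it therefore satisfies Assumption 2 for the kernel $B(k+\mu\otimes\mu)$, where $B=O(K+\log(1/\delta))$. For bounded $\mu$ and a squared exponential kernel on a bounded interval, this kernel has information gain $O(\log^2(BT))$ by [5].

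### 4.3 Monotone Curves

The kernels of Theorem 1 are built for the purpose. The same dependence on the grid arises from monotonicity alone, which [1] identifies as a property of the two curves.

**Theorem 3.** *Let $N=1$, $\bar y=1$, and $K\ge4$. Consider all monotone curves satisfying Assumption 1 with $\kappa=1/2$. With click feedback, the minimax regret is*
$$\tilde\Theta\Big(\min\big\{\sqrt{KT},\ \sqrt T+(T^2/H)^{1/3}\big\}\Big).$$
*With full feedback, it is $\tilde O(\sqrt T)$.*

For example, with $K=T$ bids, the optimal regret falls from $\tilde\Theta(T^{2/3})$ to $\tilde\Theta(\sqrt T)$ as $H$ grows from $2$ to $\sqrt T$. None of the added budget levels improves the optimal revenue. They serve only to reveal which curve limits the clicks.

## 5. Conclusions and Future Works

In the setting studied here, small budget changes can replace the exhaustion time, and the grid step determines what this replacement costs.

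Three questions remain. For $T>d^4H^2$ our bounds do not match, and we do not know whether $\tilde O(Nd\sqrt T)$ is attainable for all bounded kernels of rank $d$. We do not know whether a similar separation holds on average over a GP prior. Finally, our penalties rely on a fixed optimal superarm, so a total budget that varies over time needs a different argument.

## Appendix A. Proofs

### A.1 Lower Bound

**Lemma 1.** *Consider a bandit problem on $X\times Y$, with $K\ge4$, a null instance $0$, and an instance $u$ for each $u\in X$. Each instance assigns every arm a nonnegative regret and the mean of a unit-variance Gaussian observation. Suppose the arms are divided into regular and probing arms, and that:*

- *(a) in instance $u$, every arm with a bid other than $u$ has regret at least $\eta/5$;*
- *(b) in instance $0$, every probing arm has regret at least $\rho/8$;*
- *(c) an arm's mean differs between instances $0$ and $u$ by at most $\eta$. For a regular arm it differs only if its bid is $u$. For a probing arm it differs for at most $qK$ choices of $u$.*

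*Suppose also that*
$$\eta\le\sqrt{\frac K{8T}},\qquad\eta\le\max\Big\{\frac1{\sqrt{8qT}},\Big(\frac\rho{8qT}\Big)^{1/3}\Big\}.$$
*Draw instance $0$ with probability $1/2$, and otherwise draw $u$ uniformly. Then every policy has expected regret at least $\eta T/20$.*

*Proof.* Let $W\le T$ be the expected number of probing days in instance $0$.

Suppose first that $W>1/(8q\eta^2)$. Then $\eta>(8qT)^{-1/2}$, so $\eta^3\le\rho/(8qT)$. By (b), the regret in instance $0$ is at least $\rho/(64q\eta^2)\ge\eta T/8$. This suffices.

Now suppose that $W\le1/(8q\eta^2)$. Let $\mathbb P_u$ be the law of the history in instance $u$. The chain rule for relative entropy and (c) give
$$\frac1K\sum_u\mathrm{KL}(\mathbb P_0\Vert\mathbb P_u)\le\frac{\eta^2}2\Big(\frac TK+qW\Big)\le\frac18.$$
Let $T_u$ count the days with bid $u$. By the Pinsker and Jensen inequalities,
$$\frac1K\sum_u\mathbb E_uT_u\le\frac TK+T\sqrt{\frac1{16}}\le\frac T2.$$
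By (a), the regret averaged over $u$ is at least $\eta T/10$. These instances have total probability $1/2$. ∎

**Proof of Theorem 1.** Set all $v_j=1$. Arrange the bids in a $d\times d$ array. Let $P_u$ and $Q_u$ be the row and column containing $u$, so that $P_u\cap Q_u=\{u\}$.

A *hard campaign* has null curves $\bar n,\bar e$ with values in $[0,3/4]$. In instance $u$, its curves are
$$n(x)=\bar n(x)+\eta\mathbf 1\{x\in P_u\},\qquad e(x)=\bar e(x)+\eta\,\omega(x)\mathbf 1\{x\in Q_u\},$$
where $1\le\omega\le2$ and $\eta\le1/64$.

Let $\mathbf r(x),\mathbf c(x)\in\mathbb R^d$ be the unit vectors indicating the row and column of $x$. Use the features
$$\psi^{\mathrm n}(x)=\big(\tfrac{10}9\bar n(x),\tfrac14\mathbf r(x)\big),\qquad\psi^{\mathrm e}(x)=\big(\tfrac{10}9\bar e(x),\tfrac14\omega(x)\mathbf c(x)\big).$$
They are nonnegative and have squared norm at most $25/36+1/4<1$. Each curve has a coefficient vector of squared norm at most $0.81+16\eta^2<1$. Thus the kernels are as stated and Assumption 2 holds.

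Draw the instances of the hard campaigns independently, as in Lemma 1. From the viewpoint of one campaign, the others are internal randomness of the policy. The lemma therefore applies to each separately, and the bounds add. Some instance has regret at least the resulting average.

For parts (i) and (ii), take $q=2/d$ and
$$\eta=\frac1{64}\min\Big\{1,\ \frac d{\sqrt T},\ \max\Big\{\sqrt{\frac dT},\Big(\frac{d\rho}T\Big)^{1/3}\Big\}\Big\}.$$
These satisfy the numerical conditions of Lemma 1. It remains to verify (a)–(c).

*Part (i).* Make all campaigns hard, with $\bar n=\bar e=1/2$ and $\omega=1$, and let $\bar y=N$. The regret is then the sum of the campaigns' regrets. Call an arm regular if $y=1$.

In instance $u$ the optimum is $1/2+\eta$, while every other bid yields at most $1/2$. This gives (a). The null mean is $y/2$, which gives (b). At $y=1$ the mean changes only if both curves are raised, that is, only if $x=u$. At $y<1$ it changes only if $x\in Q_u$. Every change is at most $\eta$, so (c) holds.

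*Part (ii).* Make $p=\lfloor N/2\rfloor$ campaigns hard and let $\bar y=p$. Give the other campaigns $n=1$, $e=1/2$, and the constant kernel one. Their revenue is half their budget. Define the *profit* of an arm of a hard campaign as $f(x,y)-y/2$.

The total revenue is at most $p/2$ plus the sum of the profits. Equality is attained by pairing each hard campaign with another campaign and giving the latter budget $1-y$. Hence the regret is at least the sum of the regrets in profit.

Number the bids $1,\dots,K$ and put
$$\Delta=\rho\Big\lfloor\frac H{2K}\Big\rfloor\in\Big[\frac1{4K},\frac1{2K}\Big],\qquad y_x=1-(K-x)\Delta\in Y\cap[\tfrac12,1],$$
$$\bar n(x)=\frac{y_x}2+\frac18,\qquad\bar e(x)=\frac{\bar n(x)}{y_x}=\frac12+\frac1{8y_x},\qquad\omega(x)=\frac1{y_x}.$$
Then $\bar e\in[5/8,3/4]$, and Assumption 1 holds in every instance.

Between consecutive bids, $\bar n$ increases by at least $1/(8K)$ and $\bar e$ decreases by at least $1/(32K)$. Since $T\ge d^6$, we have $\eta\le1/(64K)$. All curves are therefore monotone.

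Call an arm regular if $y=y_x$. The null profit is $y/(8y_x)$ for $y\le y_x$, and $1/8-(y-y_x)/2$ for $y\ge y_x$. This proves (b).

At a regular arm the two null branches are equal, so the mean changes only if $x=u$. At any arm, it changes only if $x\in P_u\cup Q_u$. The smaller null branch rises by at most $\eta$, so (c) holds.

In instance $u$, the arm $(u,y_u)$ has profit $1/8+\eta$. Any bid has profit at most $n(x)\big(1-1/(2e(x))\big)$, its maximum over real budgets. For $x\notin P_u\cup Q_u$ this equals $1/8$. For $x\in P_u\setminus Q_u$ and $x\in Q_u\setminus P_u$ it equals, respectively,
$$\frac18+\eta\Big(1-\frac1{2\bar e(x)}\Big)\le\frac18+\frac\eta3,\qquad\frac18+\frac\eta{2e(x)}\le\frac18+\frac{4\eta}5.$$
This proves (a).

*Part (iii).* Use the construction of part (i) with $\bar n=\bar e=0$ and $\eta=\frac1{64}\min\{1,d/\sqrt T\}$. In instance $u$, every bid other than $u$ has mean zero at every budget. Declare all arms regular and apply Lemma 1 with $q=1/K$. ∎

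### A.2 Upper Bound

**Lemma 2.** *Suppose Assumption 1 holds and $y^+-y^-\ge g/4$. Let $\hat f^\pm$ be within $\alpha_g$ of $f^\pm=f(x,y^\pm)$.*

- *If $\hat f^+-\hat f^->2\alpha_g$, then $f^-=y^-e(x)$.*
- *Otherwise, $f^+=n(x)\le f^-+4\alpha_g$.*

*Proof.* In the first case, $f^-<f^+\le n(x)$. In the second,
$$f^+\le f^-+4\alpha_g\le y^-e(x)+\kappa g/8<y^+e(x).\qquad∎$$

For the analysis, let the last episode finish even if it passes day $T$. There are at most $T$ episodes. Since $\Gamma\ge N$, we have $\varepsilon\ge T^{-1/2}$, and so $L:=|\mathcal G|\le1+\frac12\log_2T$.

Let $\zeta_i=z_i-f(a_i)$ be the noise of a sample. A *failure* is either of the following:

- a test average used by Probe differs from its mean by more than $\alpha_g$;
- at a call of Update$(g)$, some batch and arm satisfy
$$\Big|m_g\sum_i\zeta_i\,\phi^h(a)^\top A^{-1}\phi^h(a_i)\Big|>\sqrt{2\Lambda}\,\sigma(a).\tag{2}$$

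**Lemma 3.** *A failure occurs with probability at most $1/T$.*

*Proof.* At most $2NT$ test averages are used. Each fails with probability at most $2e^{-m_g\alpha_g^2/2}\le2e^{-\Lambda}$.

The choice of which sealed average to store does not depend on any sealed average of that episode. We may therefore draw in advance an independent $\mathcal N(0,1/m_g)$ variable for each episode, campaign, and scale, and use it as the noise of the corresponding stored sample.

The variables of scale $g$ belonging to a given $g$-period have no effect on the run until that period ends. Thus, conditional on the arms in a batch, its noises are still independent $\mathcal N(0,1/m_g)$ variables. The expression inside the absolute value in (2) is then centered Gaussian, with variance
$$\phi^h(a)^\top A^{-1}(A-I)A^{-1}\phi^h(a)\le\sigma(a)^2.$$
So (2) has probability at most $2e^{-\Lambda}$. There are at most $2NK(H+1)LT\le3NKHT^2$ such events. A union bound gives $8NKHT^2e^{-\Lambda}=1/T$. ∎

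**Lemma 4.** *Until the first failure, the following hold.*

- *(i) We have $U^h(a)\ge b^h(a)$. If $(h,a)$ is settled at scale $g$, then $U^h(a)\le b^h(a)+g/4$.*
- *(ii) A sample stored for branch $h$ at arm $a'$ satisfies $f(a')=b^h(a')$, and it at least doubles the determinant of its batch's matrix.*
- *(iii) Campaign $j$ is active in at most $Q_{j,g}:=6\Gamma_jg/\varepsilon$ episodes of scale $g$.*

*Proof.* We prove (i) and (ii) together by induction. Statement (i) holds initially.

Consider an active campaign with arm $a=(x,y)$. Its test average is accurate, so
$$U^{\mathrm n}(a),\ U^{\mathrm e}(a)\ \ge\ f(a)+g.\tag{3}$$
Under (R1), statement (i) and (3) give $y\,e(x)\ge f(a)+3g/4$, so $f(a)=n(x)$. Under (R2), Lemma 2 gives $f(x,y^-)=y^-e(x)$. Under (R3), it gives $f(x,y^+)=n(x)\le f(a)+g/8$. In every case the sample has the claimed mean.

Moreover, the selected pair $(h,a)$ is not settled at scale $g$. Under (R2), this is because (R1) did not apply. Under (R1) and (R3), it is because $U^{\mathrm n}(a)\ge n(x)+7g/8$. The pair is not pending either, since the campaign is active. It is therefore not covered.

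We have $\phi^h(a')=\lambda\phi^h(a)$ for some $\lambda\in[1/2,1]$, so $\sigma(a')>g/(16\beta)$. Since $m_g\ge2048\Lambda/g^2$ and $\beta^2\le6\Lambda$, the determinant is multiplied by $1+m_g\sigma(a')^2\ge2$. This proves (ii).

At an update, (ii) gives
$$\hat\theta-\theta^h=-A^{-1}\theta^h+m_gA^{-1}\sum_i\zeta_i\phi^h(a_i).$$
The inner product of the first term with $\phi^h(a)$ has absolute value at most $\sigma(a)$, because $A\succeq I$ and $\|\theta^h\|\le1$. The second term contributes at most $\sqrt{2\Lambda}\,\sigma(a)$, because (2) has not occurred. The proposed upper bound thus lies between $b^h(a)$ and $b^h(a)+2\beta\sigma(a)$. This preserves (i).

For (iii), consider a batch with $\ell$ samples. Its first $\ell-1$ samples were collected within the horizon, so $(\ell-1)m_g\le T$. Budgets are at most one, so the matrix of these samples has log-determinant at most $2\gamma_T$. By (ii), $\ell\le1+3\gamma_T$.

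The two batches of campaign $j$ therefore receive at most $3\Gamma_j$ samples in a period. There are at most $\lceil T/D_g\rceil\le2g/\varepsilon$ periods, and each activation stores one sample. ∎

**Proof of Theorem 2.** Let $E_k$ be the event that episode $k$ starts within the horizon with no earlier failure. Write $S^{(k)}=(a_{1,k},\dots,a_{N,k})$ and $\delta_k=r^*-r(S^{(k)})$. Both $E_k$ and $\delta_k$ are determined before the scale is drawn. The expected length of an episode is
$$\bar m=10\sum_gp_gm_g=O(L\Lambda/\kappa^2).$$

Each $f_j$ is nondecreasing and 1-Lipschitz in the budget. The budget changes in Probe therefore lose at most $8m_g(\rho+g)$ per active campaign. Lemmas 3 and 4 give
$$R_T\le N+\bar m\sum_{k\le T}\mathbb E[\mathbf 1_{E_k}\delta_k]+8\sum_{j,g}m_g(\rho+g)Q_{j,g}.\tag{4}$$

Let $(a_j^*)_j$ be an optimal superarm. By the choice of $S^{(k)}$,
$$\delta_k\le\sum_j\Big(|\hat v_j-v_j|+\big[f_j(a_j^*)-V_j(a_j^*)\big]_++\big[V_j(a_{j,k})-f_j(a_{j,k})\big]_+\Big),\tag{5}$$
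where estimates and indices are those at the start of episode $k$. We bound the three terms for a fixed campaign.

*Values per click.* For $k\ge2$, the estimate uses at least $k$ observations. Their number depends only on the scales drawn. Hence $\mathbb E|\hat v_j-v_j|\le k^{-1/2}$, which also holds for $k=1$. The total over the episodes is at most $2\sqrt T\le2\varepsilon T$.

*The optimal arm.* On $E_k$, the second term is at most $4\pi_j(a_j^*)$. A pair that becomes pending stays covered until the end of the period, and is settled from then on. Each branch is thus pending at scale $g$ in at most $D_g$ episodes. The total is at most
$$8\sum_ggD_g\le16L\varepsilon T.$$

*The played arm.* Put $G=U_j(a_{j,k})-f_j(a_{j,k})\le1$. Let $I_{k,g}$ indicate that $E_k$ holds, $G\ge2g$, and no branch of $a_{j,k}$ is pending at scale $g$.

If $G\ge4\varepsilon$, some scale satisfies $2g\le G<4g$. If a branch is pending at that scale, the penalty makes the third term of (5) zero. Hence, on $E_k$, that term is at most
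$$4\varepsilon+4\sum_ggI_{k,g}.$$

If $I_{k,g}=1$, the arm's budget is at least $U_j(a_{j,k})\ge2g$. So if scale $g$ is drawn, the campaign becomes active unless a failure occurs in that episode. At most one episode satisfies $E_k$ and contains a failure. Since $I_{k,g}$ is determined before the draw, Lemma 4(iii) yields
$$p_g\sum_k\mathbb EI_{k,g}\le Q_{j,g}+1.$$
As $p_g\ge3g^2/4$, the third term has expected total $O(\varepsilon T+L\Gamma_j/\varepsilon)$.

*Conclusion.* Substitute these bounds into (4), using $m_g=O(\Lambda/(\kappa g)^2)$ and $g\ge\varepsilon$. We obtain
$$R_T=O\left(\frac{L^2\Lambda}{\kappa^2}\Big(N\varepsilon T+\frac\Gamma\varepsilon+\frac{\rho\Gamma}{\varepsilon^2}\Big)\right).$$
By the choice of $\varepsilon$, each of the last two terms is at most $N\varepsilon T$. Since $L=O(\Lambda)$, this is the stated bound.

*Full feedback.* Take $\varepsilon=\sqrt{\Gamma/(NT)}$ and make no budget changes in Probe. From the test averages $\hat n,\hat e$ of the two curves in Block 1, set $\hat f(x,y')=\min\{\hat n,y'\hat e\}$. This is within $\alpha_g$ of $f(x,y')$ whenever both averages are within $\alpha_g$ of their means.

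As the sample, store the sealed average of $n$, or $y^-$ times that of $e$. Its noise variance is at most $1/m_g$, so Lemmas 3 and 4 remain valid. The last sum in (4) disappears. ∎

### A.3 Monotone Curves

**Proof of Theorem 3.** We may assume $v_1=1$.

*Lower bound.* Use the construction of Theorem 1(i), with $P_u=\{x:x\ge u\}$ and $Q_u=\{x:x\le u\}$. The curves are monotone and $P_u\cap Q_u=\{u\}$. The same argument verifies (a)–(c) with $q=1$. Apply Lemma 1 with
$$\eta=\frac1{64}\min\Big\{\sqrt{K/T},\ \max\big\{T^{-1/2},(\rho/T)^{1/3}\big\}\Big\}.$$

*Upper bound.* The optimum is $f^*=\max_xf(x,1)$. On $K$ arms with means in $[0,1]$ and unit Gaussian noise, the UCB algorithm has regret $O(\sqrt{KT\log(2T)})$ [12, Theorem 7.2]. Applying it at budget one gives the first bound in the minimum.

For the second bound, put $\varepsilon=\max\{T^{-1/2},(\rho/T)^{1/3}\}$ and define $\mathcal G,\alpha_g,m_g,s_g$ as in Section 3.1. Maintain a number $\tau\ge f^*$, initially one.

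To *examine* a bid $x$, go through the scales in decreasing order. At scale $g$, play $(x,1)$ for $m_g$ days and call the average $\hat f^+$. If $\tau-\hat f^+\ge3g/2$, play $(x,1-s_g)$ for $m_g$ days, call the average $\hat f^-$, and stop. If the examination stops at no scale, play $(x,1)$ until day $T$.

Letting the last examination finish, at most $2T+1$ averages are computed. With probability at least $1-1/T$, all are within $\alpha_g$ of their means. We work on this event, as its complement contributes at most one to the regret.

An examination that never stops has $\tau-f(x,1)\le4\varepsilon$, and so costs at most $4\varepsilon T$.

An examination that stops at scale $g$ has
$$g\le\tau-f(x,1)\le4g.\tag{6}$$
The upper bound holds because either $g=1$ or the examination did not stop at scale $2g$. It lasts $O(m_g)$ days, each with regret at most $5g+\rho$. Its cost is therefore $O\big(\Lambda(1/\varepsilon+\rho/\varepsilon^2)\big)$.

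Such an examination also identifies a curve whose value at $x$ is at most $\tau-g/2$. If $\hat f^+-\hat f^-\le2\alpha_g$, Lemma 2 and (6) give $n(x)\le\tau-g$. Otherwise, $\hat e=\hat f^-/(1-s_g)$ is within $2\alpha_g$ of $e(x)$, and there are two cases.

- If $\hat e\le\tau-3g/4$, then $e(x)\le\tau-g/2$.
- If $\hat e>\tau-3g/4$, then $e(x)>\tau-g\ge f(x,1)$. Hence $n(x)=f(x,1)\le\tau-g$.

If the identified curve is $n$, discard $x$ and all lower bids. If it is $e$, discard $x$ and all higher bids. By monotonicity, every discarded bid has value at most $\tau-g/2$.

A *search* starts from all bids and repeatedly examines the median remaining bid. If all its examinations stop, it discards every bid after at most $1+\log_2K$ of them. Let $g_0$ be the smallest stopping scale in the search. Then (6) and the discarding rule give
$$g_0/2\le\tau-f^*\le4g_0.$$
Replace $\tau$ by $\tau-g_0/2$ and start a new search. This preserves $\tau\ge f^*$ and multiplies $\tau-f^*$ by at most $7/8$. A search can finish only if $\tau-f^*\ge\varepsilon/2$, so there are $O(\log(2T))$ searches. The total regret is
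$$\tilde O\big(\varepsilon T+1/\varepsilon+\rho/\varepsilon^2\big)=\tilde O\big(\sqrt T+(T^2/H)^{1/3}\big).$$

With full feedback, compute $\hat f^\pm$ from the averages of the two curves without lowering the budget. The term $\rho/\varepsilon^2$ disappears, and $\varepsilon=T^{-1/2}$ gives $\tilde O(\sqrt T)$. ∎
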